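# Sharp bound on peak amplification by immunization for a two-class age-structured SIRD model

Claude

*Autonomous unpublished manuscript*

**Abstract.** An age-structured Susceptible-Infected-Recovered-Deceased (SIRD) model with constant parameters and an immunization input is studied. With one class of age, immunization is known to lower the peak of infected individuals, and the purpose of this paper is to determine how far this guarantee extends. First, for two classes, it is proved that no input multiplies the peak by more than $\kappa=5.759\ldots$, the root larger than one of $\kappa=1+e\ln\kappa$. This holds for all contact rates, removal rates and class sizes. Then, the constant is shown to be optimal. It is approached by a constant immunization rate, and also by the constrained feedback law of Sonveaux, Prieur, Besançon and Winkin. Finally, arbitrary contact graphs are considered. Over all parameters compatible with the graph, the worst-case factor for the peak of a given class is $1$, $\kappa$ or $\infty$, according as zero, one or at least two other classes can pass the infection to it, directly or indirectly. The extremal examples use very small initial infected fractions and widely separated rates.

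## I. Introduction

The load that an epidemic puts on hospitals depends on the largest number of individuals who are infected at the same time. Immunization is expected to reduce this number. However, it also delays the outbreak, and the delay differs from one class of age to another. This leads to the question "by how much can immunization raise the peak in an age-structured population?".

The question comes from [1], where feedback laws are designed for an age-structured SIRD model in order to decrease the peak. That design is motivated by [1, Proposition 3], which states that immunization lowers the peak when there is a single class. The case of several classes is left open there.

Cumulative quantities are better understood. It is proved in [2] that total infections and deaths in a multi-group SIR model decrease with the vaccination effort. Transient behavior is less regular: infection curves can have several peaks with only two groups [3], and vaccination can cause rebounds in metapopulations [4]. For one group, lowering a time-varying transmission rate can increase the final size, because an early mild wave protects against a later severe one (see [5] and [6]). The examples below adapt this idea. To the best of our knowledge, these works give no bound on the amplification of the peak that is uniform in the parameters.

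First, such a bound is established for two classes. The amplification factor never exceeds the number $\kappa>1$ defined by
$$\kappa=1+e\ln\kappa,\qquad \kappa=5.759\ldots$$
Moreover, if neither class can sustain the epidemic by its internal contacts alone, the peak is never raised. As in [1] and [6], the two trajectories are not compared at equal times. Here they are synchronized on the cumulative prevalence of the less delayed class, and the other class is handled by a barrier argument.

Then, examples are constructed to show that $\kappa$ cannot be lowered, even for the constrained feedback law of [1]. When the within-class reproduction numbers satisfy $\kappa/e\le r_1<r_2$, the worst-case factor is also found exactly. It equals one plus the ratio of final size to peak in a homogeneous epidemic with reproduction number $r_1$. Finally, the contact graphs for which the peak of a class admits a finite bound are characterized.

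Section II recalls the model, and Section III collects its basic properties. The upper bound is proved in Section IV and its optimality in Section V. Section VI deals with any number of classes. Two computational proofs are deferred to the Appendix.

## II. Model Formulation

For $k=1,\dots,n$, the model of [1] reads
$$
\begin{aligned}
\dot S_k&=-S_kF_k-p_k\theta_kS_k, &\qquad \dot I_k&=S_kF_k-\gamma_kI_k,\\
\dot R_k&=\gamma_{R_k}I_k+p_k\theta_kS_k, & \dot D_k&=\gamma_{D_k}I_k,
\end{aligned}\tag{1}
$$
where
$$F_k=\sum_{j=1}^n b_{kj}I_j,\qquad b_{kj}=\frac{\lambda M_{kj}}{N_j}\ge0,\qquad \gamma_k=\gamma_{R_k}+\gamma_{D_k}>0 .$$
Here $N_k$ is the size of class $k$, $M$ is the contact matrix, $\lambda$ is the transmission probability and $p_k\in(0,1]$ is the efficacy of immunization. Initial conditions are non-negative. An *input* is any non-negative, measurable, locally bounded function $(\theta_1,\dots,\theta_n)$. This includes the signals generated by bounded non-negative state or output feedback.

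Two trajectories with the same initial condition are compared throughout. Variables without a bar correspond to the zero input, and variables with a bar to the input under study. The peak of a function $y$ is written $\|y\|_T=\sup_{0\le t\le T}y(t)$, where $T=\infty$ is allowed. The *within-class reproduction number* of class $k$ is
$$r_k=b_{kk}S_k(0)/\gamma_k .$$

**Remark 1.** Two changes of scale map solutions to solutions and preserve the numbers $r_k$. One can multiply all rates by a common constant, which changes the unit of time. One can also multiply the state of class $j$ by a constant and divide the $j$th column of $b$ by it, which preserves $M$. By slowing time and enlarging all classes by a common factor, each example below can be made to satisfy the conventions $\gamma_{R_k},\gamma_{D_k}\le1$, $M_{kj}\le N_j$ and $I_k(0)\ge1$ used in [1]. Ratios of peaks are unchanged. ∘

## III. Dynamical Analysis

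This section introduces the cumulative variables and the constants needed in the sequel. Following the classical reduction of [7], let $\tau_k(t)=\int_0^tI_k$ and $\bar\tau_k(t)=\int_0^t\bar I_k$, and define
$$g_k(\tau)=I_k(0)+S_k(0)\Big(1-e^{-\sum_jb_{kj}\tau_j}\Big)-\gamma_k\tau_k .$$
The function $g$ is smooth, and $g_k$ is non-decreasing in $\tau_j$ for $j\ne k$. For such a function, the comparison theorem for quasimonotone systems [8, §10] states that $\dot v\le g(v)$, $\dot\tau=g(\tau)$ and $v(0)\le\tau(0)$ imply $v\le\tau$, componentwise.

**Lemma 1.** *For every input, $I_k=g_k(\tau)$, $\bar I_k\le g_k(\bar\tau)$ and $\bar\tau_k\le\tau_k$.*

**Proof.** One has $\bar S_k\le S_k(0)\exp(-\int_0^t\bar F_k)$, with equality for the zero input. Multiplying by $\bar F_k$ and integrating the equation for $\bar I_k$ gives the first two relations. The third follows from the comparison theorem. □

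Next, let
$$\psi(s)=s-1-\ln s,\qquad s>0 .$$
For $r>1$, let $r^*\in(0,1)$ be defined by $\psi(r^*)=\psi(r)$, and set
$$\Delta(r)=r-r^*=\ln(r/r^*).$$
The quantity $I+\psi(S)$ is conserved by the homogeneous model $\dot S=-SI$, $\dot I=(S-1)I$. Hence $\psi(r)$ and $\Delta(r)$ are its peak and its final size when $S(0)=r$ and $I(0)\to0$.

The convex function $x-1-e\ln x$ vanishes at $1$ with negative slope, so it has exactly one other zero $\kappa$. Evaluating it at $5.75$ and $5.77$ shows that $\kappa$ lies between these values. Put $\ell=\ln\kappa=(\kappa-1)/e$ and
$$
\rho(r)=\begin{cases}1,& r\le1,\\[2pt] \min\{\kappa,\;1+\Delta(r)/\psi(r)\},& r>1.\end{cases}
$$

**Lemma 2.** *The ratio $\Delta/\psi$ is non-increasing on $(1,\infty)$. For $r=\kappa/e$, one has $r^*=\psi(r)=1/e$ and $\Delta(r)=\ell$. Moreover, if $r>1$ and $\psi(r)\le P$, then*
$$\Delta(r)\le\ell\max\{eP,\sqrt{eP}\}. \tag{2}$$

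The proof is given in the Appendix. It follows that $\rho=\kappa$ on $(1,\kappa/e]$ and $\rho=1+\Delta/\psi$ on $[\kappa/e,\infty)$, where $\kappa/e\approx2.119$. For instance $\rho(3)\approx4.13$ and $\rho(10)\approx2.49$, and $\rho(r)\to2$ as $r\to\infty$.

## IV. Peak bound for two classes of age

The upper bound is obtained in two stages. A single class exposed to an external force of infection is studied first. The two-class model is then reduced to this situation by a change of time.

### A. One class under external exposure

Let $f\ge0$, $u\ge0$ and $m>0$ be bounded measurable functions of $s\in[0,T]$. Consider positive solutions of
$$
\begin{aligned}
\dot S&=-S(I+f), &\qquad \dot I&=S(I+f)-I,\\
\dot{\bar S}&=-\bar S(m\bar I+f+u), & \dot{\bar I}&=\bar S(m\bar I+f)-m\bar I,
\end{aligned}\tag{3}
$$
with $S(0)=\bar S(0)=r$ and $I(0)=\bar I(0)$. Both systems receive the same force $f$. The second one is immunized at rate $u$, and its internal dynamics run at speed $m$. Define
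$$X=\bar I-I,\qquad w=m\bar I-I,\qquad \Lambda(s)=-\int_0^sw .$$

**Proposition 1.** *Assume that there is $s_*\in[0,T]$ such that $\Lambda(s_*)=0$, and such that $\Lambda\ge0$ and $m\ge1$ on $[s_*,T]$. Then*
$$X(T)\le(\rho(r)-1)\,\|I\|_T .$$

**Proof.** Let $P=\|I\|_T$. It can be assumed that $X(T)>0$.

*Step 1: a comparison function.* Let $z$ satisfy $\dot z=-w$, and suppose that
$$\bar S\le e^zS,\qquad X\le z-(e^z-1)S \tag{4}$$
at some time. Then (4) holds at all later times. Indeed, $\frac{d}{ds}\ln(\bar S/S)=-w-u\le\dot z$, which preserves the first inequality. Using it in $\dot X=\bar S(m\bar I+f)-S(I+f)-w$ gives
$$\dot X\le(e^z-1)S(I+f)+(e^zS-1)w=\frac{d}{ds}\big[z-(e^z-1)S\big], \tag{5}$$
which preserves the second. Since $e^z-1\ge z$, (4) also implies
$$X\le z(1-S). \tag{6}$$

The choice $z=\Lambda$ satisfies (4) at time $0$. Hence $X(s_*)\le0$, and $X$ has a last zero $s_0\in[s_*,T)$. On $(s_0,T]$ one has $w\ge X>0$, and (6) with $\Lambda\ge0$ gives $S<1$.

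Now let
$$z_0=\max\{0,\ln(\bar S(s_0)/S(s_0))\}\in[0,\Lambda(s_0)].$$
The concave function $z\mapsto z-(e^z-1)S(s_0)$ is non-negative at $0$ and at $\Lambda(s_0)$, hence at $z_0$. Therefore (4)–(6) hold on $[s_0,T]$ for
$$z(s)=z_0-\int_{s_0}^sw ,$$
which is the meaning of $z$ from now on. By (6),
$$0<X\le z<z_0\quad\text{on }(s_0,T]. \tag{7}$$

*Step 2: a bound on $z_0$.* Differentiation along (3) gives
$$\frac{d}{ds}\big[I+\psi(S)\big]=f,\qquad \frac{d}{ds}\big[\bar I+\psi(\min\{\bar S,1\})\big]\ge f. \tag{8}$$
Indeed, the left side of the inequality equals $\bar Sf+m\bar I(\bar S-1)$ when $\bar S\ge1$, and $f+u(1-\bar S)$ when $\bar S<1$.

Write $\sigma=S(s_0)\le1$ and $a=\min\{\bar S(s_0),1\}$. Integrating (8) and using $X(s_0)=0$ yields
$$\psi(\sigma)-\psi(a)\le\psi(r)-\psi(\min\{r,1\}).$$
By (7), $z_0>0$, so $\sigma<\bar S(s_0)$. If $r\le1$, then $\sigma<a\le1$, so the left side is positive while the right side is zero. Thus $r>1$. Since $\sigma\le a\le1$,
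$$\psi(\sigma/a)=\frac{\sigma-a}{a}-\ln\frac\sigma a\le\psi(\sigma)-\psi(a)\le\psi(r),$$
and so $\sigma/a\ge r^*$. Also $\bar S(s_0)/a\le r$. It follows that $z_0\le\Delta(r)$.

Furthermore, $S$ takes the value $1$ in $[0,s_0]$, so (8) gives $P\ge\psi(r)$. With (7), this shows
$$X(T)\le\Delta(r)\le\frac{\Delta(r)}{\psi(r)}P .$$
It remains to prove $X(T)\le(\kappa-1)P=e\ell P$. If $eP\ge1$, this follows from (2).

*Step 3: a differential inequality for $eP<1$.* Let $\delta=\sqrt{eP}\in(0,1)$. On $[s_0,T]$, define
$$\zeta=X+(e^z-1)(P-I)\ge X,\qquad x=\frac{z}{\ell\delta},\qquad q=\frac{\zeta}{\ell\delta^2}.$$
By (2) and (7), $x$ takes values in $(0,1]$, and it is strictly decreasing. Since $\ell\delta^2=(\kappa-1)P$, it suffices to prove $q\le1$.

Let $y=S+I-P$, so that $\dot y=-I$. From (4) and (5),
$$\zeta\le z-(e^z-1)y,\qquad \dot\zeta\le(e^zy-1)w+(e^z-1)I. \tag{9}$$
Introduce
$$A(z)=\frac{z}{1-e^{-z}}=\frac z2+\frac z2\coth\frac z2,\qquad B(z)=\frac{e^z-1}{ez}=\int_0^1e^{vz-1}\,dv .$$
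Both functions are convex; for $A$, use $(v\coth v)''=2(v\coth v-1)/\sinh^2v$. Their end values on $[0,\ell]$ are $A(0)=1$, $A(\ell)=\kappa/e<17/8$, $B(0)=1/e<3/8$ and $B(\ell)=1$. As $z/\ell=x\delta\le\delta$,
$$1\le A(z)\le1+\tfrac98x\delta,\qquad B(z)\le\tfrac38+\tfrac58\delta\le1. \tag{10}$$
In particular $(e^z-1)P=\ell\delta^3xB(z)\le\ell\delta^3$, and therefore $q(s_0)\le\delta$.

Wherever $q\ge\delta$, the same bound gives $\zeta\ge(e^z-1)P$, and so
$$w\ge X=\zeta-(e^z-1)(P-I)\ge\zeta I/P .$$
Substituting $I\le Pw/\zeta$ and $y\le(z-\zeta)/(e^z-1)$ in (9) leads to
$$\dot\zeta\le w\Big[(A-1)\Big(1-\frac{q\delta}{x}\Big)-\frac{q\delta}{x}+\frac{\delta xB}{q}\Big].$$
By (10) and $\dot x=-w/(\ell\delta)$, it follows that, almost everywhere on $\{q\ge\delta\}$,
$$\dot q\le-\dot x\,H(x,q),\qquad H(x,q)=\tfrac98\max\{x-q\delta,0\}-\frac qx+\Big(\tfrac38+\tfrac58\delta\Big)\frac xq. \tag{11}$$

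*Step 4: a barrier.* The function $H$ increases with $x$ and decreases with $q$, so two evaluations are enough. Let $\varepsilon=1-\delta$ and $q_0=1-0.3\varepsilon\ge\delta$. One has $0\le1-q_0\delta\le1.3\varepsilon$ and $(1-0.625\varepsilon)/q_0\le1-0.325\varepsilon$. Hence
$$H(1,q_0)\le(1.4625+0.3-0.325)\,\varepsilon<1.5\,\varepsilon .$$
Moreover, $H(0.8,1)$ is a convex function of $\delta$, equal to $-0.05$ at $\delta=0$ and to $-0.45$ at $\delta=1$. It is therefore negative.

Define
$$Q(x)=\min\{1,\;q_0+1.5\,\varepsilon(1-x)\}.$$
This function equals $1$ for $x\le0.8$ and has slope $-1.5\varepsilon$ for $x>0.8$. By (11) and the two evaluations, the absolutely continuous function $q-Q(x)$ has a non-positive derivative almost everywhere on the set where it is positive. It is non-positive at $s_0$. Hence $q\le Q(x)\le1$ on $[s_0,T]$. □

### B. Two interacting classes

The upper bound can now be stated. It applies to every weighted sum of the infected populations, such as the death rate $\gamma_{D_1}I_1+\gamma_{D_2}I_2$.

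**Theorem 1.** *Consider model (1) with $n=2$. For all parameters, initial conditions and inputs, all weights $c_1,c_2\ge0$ and all $T\in[0,\infty]$,*
$$\|c_1\bar I_1+c_2\bar I_2\|_T\le\max\{\rho(r_1),\rho(r_2)\}\;\|c_1I_1+c_2I_2\|_T .$$
*In particular, the peak is multiplied by at most $\kappa$, and it is not raised if $r_1,r_2\le1$.*

**Proof.** It is enough to treat finite $T$. Replacing the zero values among $b_{kj}$, $S_k(0)$ and $I_k(0)$ by a sufficiently small positive number does not change $\rho(r_k)$. By continuous dependence on $[0,T]$, all these data can thus be assumed positive.

By Lemma 1, there is a unique $\sigma_k(t)\in[0,t]$ with $\tau_k(\sigma_k(t))=\bar\tau_k(t)$. It is of class $C^1$, and
$$\dot\sigma_k(t)=\bar I_k(t)/I_k(\sigma_k(t))>0 .$$
Fix $t_1\le T$ and number the classes so that $\sigma_1(t_1)\le\sigma_2(t_1)$. Let $t_*$ be the last time in $[0,t_1]$ at which $\sigma_1=\sigma_2$.

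For $t\in[t_*,t_1]$, one has $\bar\tau_1(t)\le\tau_1(\sigma_2(t))$, with equality at $t_*$. Since $g_2$ is non-decreasing in its first argument,
$$\bar I_2(t)\le g_2(\bar\tau(t))\le g_2\big(\tau(\sigma_2(t))\big)=I_2(\sigma_2(t)). \tag{12}$$
Thus $\dot\sigma_2\le1$ on $[t_*,t_1]$.

By Remark 1, assume $\gamma_1=b_{11}=1$, so that $S_1(0)=r_1$. Parametrize the controlled trajectory by $s=\sigma_2(t)$, and let $m=dt/ds$. Then $m\bar I_2(t)=I_2(s)$. Hence the two trajectories of class 1 satisfy (3), with
$$f=b_{12}I_2(s),\qquad u=mp_1\theta_1(t),\qquad \Lambda(s)=\tau_1(s)-\bar\tau_1(t).$$
Proposition 1 applies on $[0,s_1]$, where $s_1=\sigma_2(t_1)\le T$ and $s_*=\sigma_2(t_*)$. It gives
$$\bar I_1(t_1)\le I_1(s_1)+(\rho(r_1)-1)\|I_1\|_{s_1}.$$
Multiply this inequality by $c_1$ and add $c_2$ times (12) at $t_1$. The result follows because $\|c_1I_1\|_{s_1}\le\|c_1I_1+c_2I_2\|_T$. □

## V. Worst-case examples

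This section shows that $\kappa$ is optimal. In the examples, class 2 has a short outbreak which infects almost everyone still susceptible in class 1. Without input, class 1 has already gone through its own wave, and few of its members remain susceptible. A small immunization rate reverses the order of the two outbreaks, so that almost all of class 1 is infected at once.

### A. Constant input

Let $L\to\infty$ be a parameter. The positive constants $c$ and $C$ below do not depend on $L$. A quantity is called *negligible* if it is $O(L^{-j})$ for every $j$. The next lemma, proved in the Appendix, locates the wave of an isolated class.

**Lemma 3.** *Fix $r>1$. Let $\gamma\ge1$, $T\in[L,L+L^{1/4}]$ and $\theta\in\{0,L^{-3/2}\}$, and consider*
$$\dot S=-\gamma SJ-\theta S,\quad \dot J=\gamma(S-1)J,\quad S(0)=r,\quad J(0)=e^{-\gamma(r-1)T}.$$
*For large $L$, $S$ reaches $1$ at a time $t^\circ$, where $J$ is maximal. Uniformly in $\gamma$ and $T$,*
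$$t^\circ=T+\frac{r\,\theta L^2}{2(r-1)}+O(1),\qquad J(t^\circ)=\psi(r)+o(1),\qquad J(t)\le Ce^{-c\gamma|t-t^\circ|}\quad(t\ge0).$$

Fix $1<r_1<r_2$, $\nu>0$ and $\chi\in\{0,1\}$. The value $\chi=0$ is only needed in Section VI. Consider the two-class model with $p_1=p_2=1$ and
$$
\begin{gathered}
b=\begin{pmatrix}1&\chi L^2/\nu\\0&L/\nu\end{pmatrix},\qquad \gamma_1=1,\qquad\gamma_2=L,\\
S(0)=(r_1,\;\nu r_2),\qquad I(0)=\Big(e^{-(r_1-1)L},\;\nu e^{-L(r_2-1)(L+L^{1/4})}\Big),
\end{gathered}\tag{13}
$$
with $R(0)=D(0)=0$. The input is the constant $\theta=L^{-3/2}$ in both classes.

Class 2, divided by $\nu$, is the system of Lemma 3 with $r=r_2$, $\gamma=L$ and $T=L+L^{1/4}$. Let $t_2$ and $\bar t_2$ be its peak times without and with the input. Write
$$f=L^2I_2/\nu,\qquad \bar f=L^2\bar I_2/\nu,\qquad\omega=L^{-1/2}.$$

**Lemma 4.** *Model (13) has the following properties, uniformly on the stated intervals.*

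1. *On $[0,t_2-1]$, $f$ is negligible and $I_1\le\psi(r_1)+o(1)$.*
2. *On $[t_2-1,\infty)$, $\tau_1\ge\Delta(r_1)-o(1)$ and $I_1\le r_1^*+o(1)$.*
3. *On $[0,\bar t_2-\omega]$, $\bar f$ and $\bar I_1$ are negligible. Moreover, $\int_0^{\bar t_2}\bar f\to\infty$.*
4. *If $\chi=1$, then $\bar I_1=r_1+o(1)$ on $[\bar t_2,\bar t_2+\omega]$.*

**Proof.** Item 1 follows from Lemma 3 and from $\frac{d}{dt}[I_1+\psi(S_1)]=\chi f$.

For item 2, let $v$ be the cumulative prevalence of class 1 in isolation, without input. The pair $(v,0)$ is a subsolution of $\dot\tau=g(\tau)$, so $\tau_1\ge v$. By Lemma 3, the isolated class peaks at $L+O(1)$, whereas $t_2=L+L^{1/4}+O(1)$. At time $t_2-1$, its infected population is therefore $o(1)$ and its susceptible population is below $1$. By conservation of $I+\psi(S)$, the latter is $r_1^*+o(1)$. Hence $v(t_2-1)=\Delta(r_1)+o(1)$. The bound on $I_1$ follows from $I_1\le S_1+I_1=r_1+I_1(0)-\tau_1$.

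For item 3, Lemma 3 gives
$$\bar f(s)\le CL^2e^{-c\sqrt L}e^{-cL(t-s)}\quad\text{for }s\le t\le\bar t_2-\omega .$$
Let $\Phi(t)=\int_0^t(r_1e^{-\theta s}-1)\,ds$, which is increasing on $[0,2L]$ for large $L$. Since $\bar S_1(t)\le r_1e^{-\theta t}$,
$$\bar I_1(t)\le e^{\Phi(t)-(r_1-1)L}+r_1\int_0^te^{(r_1-1)(t-s)}\bar f(s)\,ds .$$
The integral is negligible for $t\le\bar t_2-\omega$. So is the first term, because $r_1<r_2$ and
$$\Phi(\bar t_2)-(r_1-1)L=\frac{r_1-1}{2}\Big(\frac{r_2}{r_2-1}-\frac{r_1}{r_1-1}\Big)\sqrt L+O(L^{1/4})\le-c\sqrt L .$$
Integrating the equation for $\ln\bar S_2$ gives $\int_0^{\bar t_2}\bar f=L(\ln r_2-\theta\bar t_2)\to\infty$.

For item 4, notice that any class immunized at rate $\theta$ satisfies
$$\bar I_k(t)=S_k(0)+I_k(0)-\bar S_k(t)-\gamma_k\bar\tau_k(t)-\theta\int_0^t\bar S_k,\qquad \bar S_k(t)\le S_k(0)e^{-\int_0^t\bar F_k}. \tag{14}$$
For $k=1$ and $t\in[\bar t_2,\bar t_2+\omega]$, item 3 gives $\bar S_1(t)=o(1)$ and $\bar\tau_1(t)=O(\omega)$. Since $\theta t=o(1)$, the claim follows. □

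### B. Constrained feedback law

The constrained law of [1, Section IV-B] is the Lipschitz feedback
$$\theta_{sat_k}=q_k\min\{\theta_k^{\rm lin},\theta_{sup}\}. \tag{15}$$
Here $\theta_{sup}>0$ is the amplitude limit. The cut-off $q_k\in[0,1]$ equals $1$ when $S_k$ and $I_k$ exceed given upper thresholds, and the law is zero when one of them is below a lower threshold. The value $\theta_k^{\rm lin}$ is the input that enforces $\ddot I_k+\alpha_2^k\dot I_k+\alpha_1^kI_k=0$. The gains prescribed in [1, Theorem 2] are
$$\alpha_2^k=\gamma_k+\mu_k,\qquad\alpha_1^k>\gamma_k\mu_k,\qquad\text{where }\ \mu_k=\max_j\gamma_j+\sum_jM_{kj}.$$

**Theorem 2.** *Let $\kappa/e\le r_1<r_2$ and $\eta>0$. There exist a two-class model with a positive contact matrix and within-class reproduction numbers $r_1,r_2$, a constant input equal in both classes, and a time $t$ such that*
$$\bar I_1(t)+\bar I_2(t)>(\rho(r_1)-\eta)\,\|I_1+I_2\|_\infty .$$
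*Less than a fraction $\eta$ of each class is immunized on $[0,t]$. On this interval the input coincides with the feedback (15), for a suitable $\theta_{sup}$ and with gains and thresholds as prescribed in [1]. In particular, the choice $r_1=\kappa/e$ shows that $\kappa$ is optimal in Theorem 1.*

**Proof.** Take model (13) with $\chi=1$, and let $\xi=\nu\psi(r_2)$. Lemmas 3 and 4 give
$$\|I_1+I_2\|_\infty\le\max\{\psi(r_1),\,r_1^*+\xi\}+o(1),\qquad \bar I_1(\bar t_2)+\bar I_2(\bar t_2)=r_1+\xi+o(1).$$
Since $r_1\ge\kappa/e$, one has $\psi(r_1)\ge1/e\ge r_1^*$. As $\xi$ decreases to $\psi(r_1)-r_1^*$,
$$\frac{r_1+\xi}{\max\{\psi(r_1),\,r_1^*+\xi\}}\longrightarrow1+\frac{\Delta(r_1)}{\psi(r_1)}=\rho(r_1).$$
Choosing first $\nu$ and then $L$ gives the required inequality at $t=\bar t_2$. The immunized fraction is at most $\theta\bar t_2=O(L^{-1/2})$.

Next, with $L$ fixed, replace $b_{21}=0$ by a small positive number. Trajectories vary continuously on bounded intervals, so only a late uncontrolled wave must be excluded. For $b_{21}=0$ and $t'=t_2+1$, the matrix
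$$K=\operatorname{diag}(S(t'))\,b-\operatorname{diag}(\gamma_1,\gamma_2)$$
is upper triangular with negative diagonal. Hence $v^TK<0$ componentwise for $v=(1,v_2)^T$ with $v_2$ large, and $v^TI\to0$. The strict inequality persists for small $b_{21}$. As $S$ is non-increasing, $v^TI$ is then non-increasing after $t'$. It can be made arbitrarily small at a fixed later time, for all small $b_{21}$. Therefore the uncontrolled peak is continuous at $b_{21}=0$.

Finally, consider the feedback at a state with positive $S$ and $I$. Under $\theta_k^{\rm lin}$, the incidence $Y=S_kF_k=\dot I_k+\gamma_kI_k$ satisfies
$$\dot Y+\mu_kY=(\gamma_k\mu_k-\alpha_1^k)I_k\le0 .$$
Moreover, $F_k\le\lambda\sum_jM_{kj}$ and $\dot F_k\ge-(\max_j\gamma_j)F_k$. As in the proof of [1, Theorem 2], this yields
$$p_k\theta_k^{\rm lin}=-\frac{\dot Y}{Y}-F_k+\frac{\dot F_k}{F_k}\ge(1-\lambda)\sum_jM_{kj}.$$
Realize $b$ with $\lambda=1/2$. Then $\theta_k^{\rm lin}\ge b_{kk}N_k\ge\gamma_kr_k>\theta$. With $\theta_{sup}=\theta$, the law (15) thus equals $\theta$ whenever $q_k=1$.

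Fix any thresholds allowed by [1, Lemma 1], whose condition involves only $\gamma_k$ and $\lambda M$. The constant-input trajectory has positive $\bar S_k$ and $\bar I_k$ on $[0,\bar t_2]$. After multiplication of the population by a large common factor, it stays above the upper thresholds there. By uniqueness, it is the closed-loop trajectory on this interval. □

**Remark 2.** Contact matrices are often required to be reciprocal, that is, $N_kM_{kj}=N_jM_{jk}$, or equivalently $b_{kj}=b_{jk}$. Multiplying class 2 by $\beta=b_{12}/b_{21}$ as in Remark 1 makes the example of Theorem 2 reciprocal. The former total becomes $I_1+I_2/\beta$, which is proportional to the death rate if $\gamma_{D_1}=\beta\gamma_{D_2}$. Hence $\kappa$ is also the optimal factor for the peak death rate in reciprocal two-class models. ∘

## VI. Arbitrary number of classes

Let $G$ be a directed graph on $\{1,\dots,n\}$. A model is *compatible* with $G$ if, for $j\ne k$, $b_{kj}>0$ only when $j\to k$ is an arc. Within-class contacts are unrestricted. Let $a_k$ be the number of classes $j\ne k$ from which a directed path leads to $k$. Define
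$$\mathcal A_k(G)=\sup\frac{\|\bar I_k\|_\infty}{\|I_k\|_\infty},$$
where the supremum is over compatible models, initial conditions with $I_k(0)>0$, and inputs.

**Theorem 3.** *For every $G$ and $k$,*
$$\mathcal A_k(G)=\begin{cases}1,&a_k=0,\\ \kappa,&a_k=1,\\ \infty,&a_k\ge2.\end{cases}$$
*In the last case, for every $\eta>0$, there is a compatible model with basic reproduction number below $1+\eta$ in which a constant input raises the peak of $\sum_jI_j$ from less than a fraction $\eta$ of the population to more than a fraction $1-\eta$.*

**Proof.** Classes not used in an example are taken without contacts.

If $a_k=0$, then $g_k$ depends only on $\tau_k$. By Lemma 1, for each $t$ there is $s\le t$ with $\bar\tau_k(t)=\tau_k(s)$, and then $\bar I_k(t)\le I_k(s)$. The zero input gives the ratio $1$.

If $a_k=1$, then class $k$ and its only predecessor form an autonomous two-class system. Theorem 1 gives $\mathcal A_k(G)\le\kappa$. Conversely, take (13) with $\chi=1$ and $r_1=\kappa/e$, with class $k$ as class 1. Lemmas 2 and 4 give $\|I_1\|_\infty\le1/e+o(1)$ and $\|\bar I_1\|_\infty\ge\kappa/e-o(1)$.

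If $a_k\ge2$, choose an arc $j\to k$ with $j\neq k$, and a path to $k$ from a class outside $\{j,k\}$. Let $i$ be the vertex just before this path first enters $\{j,k\}$. Relabel $(j,i,k)$ as $(1,2,3)$. Then $1\to3$ is an arc, and so is $2\to3$ or $2\to1$. Put $\chi=0$ in the first case and $\chi=1$ otherwise. Define classes 1 and 2 by (13), with $1<r_1<r_2<1+\eta$, and class 3 by
$$F_3=LI_1+(1-\chi)f,\qquad\gamma_3=L^{1/4},\qquad p_3=1,\qquad S_3(0)=1,\qquad I_3(0)=e^{-L},$$
with $R_3(0)=D_3(0)=0$. This model is compatible with $G$. Its next-generation matrix is triangular up to a permutation, with spectral radius $r_2$.

Without input, $I_1=g_1(\tau)\le I_1(0)+r_1\tau_1+r_1\int_0^tf$ and $S_3\le e^{-L\tau_1}$. Item 1 of Lemma 4 then gives
$$S_3F_3\le r_1L\tau_1e^{-L\tau_1}+o(1)\le r_1\quad\text{on }[0,t_2-1].$$
Thus $I_3\le e^{-L}+r_1/\gamma_3=o(1)$ on this interval. By item 2, $S_3(t_2-1)=o(1)$. As $S_3+I_3$ is non-increasing, $\|I_3\|_\infty=o(1)$.

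Now apply the input $L^{-3/2}$ to all classes. By item 3, $\bar F_3$ is negligible on $[0,\bar t_2-\omega]$, and hence so is $\bar I_3$. At $t=\bar t_2+\omega$, it follows that $\gamma_3\bar\tau_3(t)=O(L^{1/4}\omega)=o(1)$. Moreover $\int_0^t\bar F_3\to\infty$, by item 3 if $\chi=0$, and by item 4 and $L\omega\to\infty$ if $\chi=1$. Hence (14) gives $\bar I_3(t)=1+o(1)$.

Finally, by Remark 1, all other classes can be rescaled to have total size $o(1)$ without changing the trajectory of class 3. □

Notice that Theorems 1–3 also settle the worst case for the total number of infected individuals. Over all models with $n$ classes, the supremum of the amplification factor is $1$ for $n=1$, $\kappa$ for $n=2$ and $\infty$ for $n\ge3$.

## VII. Conclusion and perspectives

The extent to which the one-class peak guarantee of [1] carries over to several classes was determined. With two classes it holds up to the optimal factor $\kappa=5.759\ldots$, and the constrained feedback law has the same worst case as an arbitrary input. A class that can be reached by two others admits no bound that is uniform in the parameters.

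Several questions remain open. The examples rely on exponentially small initial infected fractions and on very different rates, so they do not estimate the effect for calibrated data. The bound of Theorem 1 was shown to be exact for prescribed reproduction numbers only when $\kappa/e\le r_1<r_2$, and trivially when both are at most one. Under reciprocal contacts, $\kappa$ was shown to be optimal for the death rate, but the best constant for the unweighted total was not determined. Finally, it would be useful to know whether a finite two-class constant persists with a latent compartment or with waning immunity.

## Appendix: Estimates for an isolated class

**Proof of Lemma 2.** As a function of $h=\psi(r)$, $\Delta$ is the length of the interval $\{\psi\le h\}$. Since $\psi$ is convex, this length is concave and increasing in $h$, and it vanishes at $h=0$. Hence $\Delta/h$ is non-increasing. The definition of $\kappa$ gives $\psi(\kappa/e)=1/e=\psi(1/e)$, and so $\Delta(\kappa/e)=\ell$. Thus $\Delta\le\ell eh$ for $h\ge1/e$.

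Next, let $v=\Delta/2$. The relations $r-r^*=\ln(r/r^*)=2v$ give $r+r^*=2v\coth v$ and $rr^*=(v/\sinh v)^2$. Averaging $\psi(r)$ and $\psi(r^*)$, and using Euler's expansions of $\coth$ and $\sinh$, one gets
$$h=v\coth v-1+\ln\frac{\sinh v}{v}=\sum_{j\ge1}\Big[\frac{2v^2}{v^2+\pi^2j^2}+\ln\Big(1+\frac{v^2}{\pi^2j^2}\Big)\Big].$$
Each term divided by $v^2$ decreases with $v$. For $h\le1/e$ one has $\Delta\le\ell$, and therefore $h/\Delta^2\ge1/(e\ell^2)$, that is, $\Delta\le\ell\sqrt{eh}$. Since $h\le P$, (2) follows. □

**Proof of Lemma 3.** Fix $a\in(1,r)$. Let $t_a$ and $t_b$ be the first times at which $S=a$ and $S=a^*$, possibly infinite. Note that $J\le r+1$.

On $[0,t_a]$, $\dot J\ge\gamma(a-1)J$. Hence $\gamma\int_0^tJ\le J(t)/(a-1)$ and
$$0\le re^{-\theta t}-S(t)\le r\gamma\int_0^tJ\le CJ(t).$$
Integrating the equation for $\ln J$ then gives
$$\ln J(t)=\gamma\big[\Phi(t)-(r-1)T\big]+O(1)\quad\text{for }t\le t_a, \tag{16}$$
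where, for $t\le2L$,
$$\Phi(t)=\int_0^t(re^{-\theta s}-1)\,ds=(r-1)t-\tfrac12r\theta t^2+O(1).$$
Since $J$ is bounded, (16) forces $t_a\le3L/2$ for large $L$.

The derivative of $J+\psi(S)$ is $-\theta(S-1)$. Thus $J=\psi(r)-\psi(S)+o(1)$ uniformly on $[0,2L]$. In particular, $J\ge\frac12(\psi(r)-\psi(a))$ on $[t_a,\min\{t_b,2L\}]$. There $\dot S/S\le-c\gamma$, so $t_b-t_a=O(1/\gamma)$. It follows that $t^\circ\in[t_a,t_b]$ exists and that $J(t^\circ)=\psi(r)+o(1)$.

As $\ln J(t_a)=O(1)$, (16) yields
$$t_a=T+\frac{r\theta t_a^2}{2(r-1)}+O(1).$$
This gives $t_a=L+O(\sqrt L)$, then $\theta t_a^2=\theta L^2+O(1)$, and hence the formula for $t^\circ$. The exponential bound follows from $\dot J\ge\gamma(a-1)J$ before $t_a$, from $\dot J\le-\gamma(1-a^*)J$ after $t_b$, and from $t_b-t_a=O(1/\gamma)$. □
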